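\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\opL}{\mathcal{L}}
\newcommand{\opS}{\mathcal{S}}
\newcommand{\id}{\mathcal{I}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\allowdisplaybreaks

\title[Critical H\"older exponents for hypocoercivity]{On the critical H\"older exponents for $L^2$-convergence of kinetic samplers in rough potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how much regularity of the potential is needed for $L^2$-hypocoercivity of four kinetic samplers with Gaussian velocities. The target satisfies a Poincar\'e inequality. Its potential is the sum of a part with the usual Hessian bounds and a smooth perturbation of which only the $C^\alpha$ seminorm is controlled. In each fixed dimension, we bound the convergence rate from below in terms of these data when $\alpha>4/7$ for underdamped Langevin dynamics, when $\alpha>3/4$ for randomized Hamiltonian Monte Carlo, and when $\alpha=1$ for the zigzag process and the bouncy particle sampler. In dimension at least two none of these exponents can be lowered: below them, arbitrarily small perturbations make the convergence arbitrarily slow, for all friction or refreshment rates at once. The endpoints $4/7$ and $3/4$ are left open.
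\end{abstract}
\maketitle

\section{Introduction}

Kinetic samplers explore a distribution $\ud\mu_U\propto e^{-U(x)}\ud x$ with the help of a persistent velocity. If $U$ is convex and $\mu_U$ has spectral gap $m$, they can converge at rate $\sqrt m$, whereas the overdamped Langevin diffusion converges at rate $m$. This was proved for underdamped Langevin dynamics by Cao, Lu and Wang \cite{CLW}. Lu and Wang \cite{LW} proved it for randomized Hamiltonian Monte Carlo, and also gave explicit rates for the zigzag process and the bouncy particle sampler.

The overdamped rate is very robust. By the Holley--Stroock principle \cite{HS}, adding a bounded function to $U$ changes it by a bounded factor, however fast that function oscillates. The kinetic rates in \cite{CLW,LW} instead involve a ``convexity barrier'' $R$, which equals $\sqrt L$ when $\nabla^2U\ge-L\id$. A ripple of height $\ell^\alpha$, $\alpha\le1$, and wavelength $\ell\to0$ is invisible in the target, but it sends $R$ to infinity and the rate bounds to zero. We ask whether the samplers really slow down, and which norm of the perturbation decides this. The answer turns out to depend on the sampler.

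Let $\kappa$ be the standard Gaussian measure in $v\in\RR^d$, let $\Pi_v$ denote integration against $\kappa$, and let $\rho_\infty=\mu_U\otimes\kappa$. The generators we consider have the form $\opL=\A+\gamma\opS$ with $\gamma>0$:
\begin{itemize}
\item Underdamped Langevin dynamics (ULD) has $\A=v\cdot\nabla_x-\nabla U\cdot\nabla_v$ and $\opS=\Delta_v-v\cdot\nabla_v$.
\item Randomized Hamiltonian Monte Carlo (RHMC) has the same $\A$, and $\opS=\Pi_v-\id$.
\item The zigzag process (ZZ) and the bouncy particle sampler (BPS) have $\opS=\Pi_v-\id$ and
\[\A=v\cdot\nabla_x+\sum_i(v\cdot F_i)_+(\B_i-\id).\]
Here $\B_i$ replaces $v$ by $v-2(v\cdot n_i)n_i$, where $n_i=F_i/|F_i|$ (and $n_i=0$ if $F_i=0$). For ZZ, $F_i=\partial_iU\,e_i$ for $i\le d$. For BPS there is the single field $F_1=\nabla U$.
\end{itemize}

The standard $L^2$ theories of hypocoercivity \cite{Vil,DMS,AAMN,ADNR}, and recent ones such as \cite{EGHLM,CGP}, are applied to these dynamics under bounds on derivatives of $U$. Rates uniform in the lattice spacing are obtained in \cite{BDL} for some singular field theories, using logarithmic Sobolev inequalities. The effect of rough landscapes on Metropolis-type algorithms is studied in \cite{PS}. For kinetic diffusions with distributional drift, weak well-posedness is proved in \cite{CHZ} in the subcritical range for the kinetic scaling. For a potential force this range is $U\in C^\alpha$ with $\alpha>2/3$, so the exponent $4/7$ below lies beyond it. We know of no earlier result identifying the regularity at which hypocoercivity is lost.

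\subsection*{Notations}
Without a subscript, $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ refer to $L^2(\rho_\infty)$. We write $L^2_0$ for its subspace of mean-zero functions, $(f)$ for the mean of $f$, and $f^\perp=f-\Pi_vf$. We set
\[[W]_\alpha=\sup_{x\ne y}\frac{|W(x)-W(y)|}{|x-y|^\alpha},\qquad \norm{W}_{C^\alpha}=\norm{W}_\infty+[W]_\alpha .\]
The constants $c,C$ are universal. Unless stated otherwise, the constant in $\lesssim$ depends only on $d$ and $\alpha$.

\subsection{Assumptions and Main Results}
Throughout, $U$ is smooth and bounded below, and $e^{-U}$ is integrable. Smoothness is used only qualitatively. We use the standard facts that each process defines a contraction semigroup $P_t=e^{t\opL}$ on $L^2(\rho_\infty)$, and that $C_c^\infty$ is a core for $\opL$; see \cite{HN,DGM}.

\begin{assumption}\label{as:P}
For some $m>0$, $\operatorname{Var}_{\mu_U}(u)\le m^{-1}\int|\nabla u|^2\ud\mu_U$ for all $u\in H^1(\mu_U)$.
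\end{assumption}

\begin{assumption}\label{as:H}
$U=V+W$ with $V,W$ smooth, and for some $M,L,H\ge0$ and $\alpha\in(0,1]$,
\[|\nabla^2V|_{\rm op}\le M(M+|\nabla V|),\qquad \nabla^2V\ge-L\id,\qquad [W]_\alpha\le H .\]
\end{assumption}

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{as:P} and \ref{as:H} hold, with $\alpha>4/7$ for ULD, $\alpha>3/4$ for RHMC, and $\alpha=1$ for ZZ and BPS. Then for all $\gamma>0$, $t\ge0$ and $f\in L^2_0$,
\begin{equation}\label{eq:rate}
\norm{P_tf}\le e^{\pi/2}e^{-\nu t}\norm f,\qquad \nu=\frac{c\,m\gamma}{(\sqrt m+R+\gamma)^2}.
\end{equation}
Here $c>0$ is universal and
\[
R=\begin{cases}\sqrt L+C_{d,\alpha}\bigl(H^{1/\alpha}+H^{1/2}M^{1-\alpha/2}\bigr),&\text{for ULD and RHMC;}\\[1mm]
C_d\bigl(\sqrt m+\sqrt L+M+H\bigr),&\text{for ZZ and BPS.}\end{cases}
\]
\end{theorem}

For ULD and RHMC with $H=0$, this is the rate of \cite{CLW,LW}. If $V$ is convex and $H\le c_{d,\alpha}\min\{m^{\alpha/2},mM^{\alpha-2}\}$, the choice $\gamma=\sqrt m$ still gives these two dynamics the rate $c\sqrt m$, although $\nabla W$ and $\nabla^2W$ may be arbitrarily large. The second theorem shows that the exponents are sharp.

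\begin{theorem}\label{thm:slow}
Let $d\ge2$, and let $V$ be smooth and bounded below with $e^{-V}$ integrable. Let $0<\alpha<\alpha_*$, where $\alpha_*=4/7$ for ULD, $\alpha_*=3/4$ for RHMC, and $\alpha_*=1$ for ZZ and BPS. For all $T,\eps_0>0$ there is $W\in C_c^\infty(\RR^d)$ with $\norm W_{C^\alpha}\le\eps_0$ such that the process with potential $V+W$ satisfies
\[\norm{P_T}_{L^2_0\to L^2_0}\ge1-\eps_0\qquad\text{for every }\gamma>0 .\]
\end{theorem}

For $V=|x|^2/2$ and $\eps_0\le1$, these potentials satisfy both assumptions with fixed constants. In particular the Holley--Stroock principle fails for all four samplers, even near a Gaussian and even after retuning $\gamma$. Table \ref{tab} collects the results. We do not decide the endpoints $4/7$ and $3/4$, and we do not track the dependence of $C_{d,\alpha}$ on $d$.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c}
&rate controlled by $[W]_\alpha$&arbitrarily slow ($d\ge2$)\\ \hline\hline
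ULD&$\alpha>4/7$&$\alpha<4/7$\\ \hline
RHMC&$\alpha>3/4$&$\alpha<3/4$\\ \hline
ZZ, BPS&$\alpha=1$&$\alpha<1$
\end{tabular}
\medskip
\caption{Effect of a $C^\alpha$ perturbation of the potential.}\label{tab}
\end{table}

Here is a heuristic account of the exponents. A ripple of height $b$ and wavenumber $k$ traps particles that move within an angle $\sqrt b$ of its troughs. It can steer them along curves of curvature up to $bk$. About $b^{-1/2}$ such ripples can coexist before their resonances overlap in the sense of Chirikov \cite{Chi}, and with suitable signs their sum has height only $b^{3/4}$. Taking $b$ slightly larger than $1/k$ destroys the persistence of the velocity in RHMC. In ULD a single ripple is more effective. The noise exchanges trapped and free particles in time $b$, which produces a friction of order $\sqrt b\,(b^2k)^2/b=b^{7/2}k^2$. This is large when $b\gg k^{-4/7}$.

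The proof of Theorem \ref{thm:rate} goes through a Poincar\'e-type inequality in phase space, as in \cite{AAMN,LW}. The new difficulty is that the force is controlled only in $C^{\alpha-1}$. It must therefore be paired with velocity averages that have more than $1-\alpha$ derivatives. We obtain almost $\alpha/3$ derivatives for RHMC and, when $\alpha\le2/3$, almost $3\alpha/4$ for ULD. These numbers exceed $1-\alpha$ exactly above the two thresholds. The estimates belong to the theory of velocity averaging \cite{GLPS,DL,Bou,JLT}.

\section{Proofs}

For RHMC, ZZ and BPS, let $\norm\cdot_+=\norm\cdot_-=\norm\cdot$. For ULD, let $\norm f_+^2=\norm f^2+\norm{\nabla_vf}^2$, and let $\norm\cdot_-$ be the dual norm, that of $L^2(\mu_U;H^{-1}(\kappa))$. An extra subscript $B$ restricts the $x$-integral to $B$.

\begin{theorem}\label{thm:poinc}
Under the hypotheses of Theorem \ref{thm:rate}, every real $f\in C_c^\infty(\RR^{2d})$ satisfies
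\begin{equation}\label{eq:poinc}
\norm{f-(f)}\le C\Bigl(1+\frac R{\sqrt m}\Bigr)\norm{f^\perp}_++\frac C{\sqrt m}\norm{\A f}_- .
\end{equation}
\end{theorem}

The local input is the following averaging lemma, which is proved in Sections \ref{sec:rhmc} and \ref{sec:uld}. Its norms are taken with respect to Lebesgue measure, and $\TT=(\RR/2\pi\mathbb Z)^d$.

\begin{lemma}\label{lem:avg}
In each case below there are $c_0>0$ and $\sigma_0>1-\alpha$, depending only on $d$ and $\alpha$, with the following property. Let $U\in C^\infty(\TT)$ satisfy $\norm U_{C^\alpha}\le c_0$, let $\A=v\cdot\nabla_x-\nabla U\cdot\nabla_v$, and let $f$ be Lipschitz and supported in $\TT\times\{|v|\le1\}$. Then
\[
\Bigl\lVert\int f\ud v\Bigr\rVert_{H^{\sigma_0}(\TT)}\lesssim
\begin{cases}\norm f_{L^\infty}+\norm{\A f}_{L^1},&\text{\rm(a) if }3/4<\alpha\le1;\\
\norm f_{L^2_xH^1_v}+\norm{\A f}_{L^2_xH^{-1}_v},&\text{\rm(b) if }4/7<\alpha\le1.\end{cases}
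\]
\end{lemma}

We first turn it into a global estimate on the rough force.

\begin{lemma}\label{lem:force}
Consider RHMC with $\alpha>3/4$ or ULD with $\alpha>4/7$. Suppose that $U=V+W$, with $|\nabla^2V|_{\rm op}\le1+|\nabla V|$ and $\norm W_{C^\alpha}\le H\le1$. Then for real $f\in C_b^\infty(\RR^{2d})$ and $\phi\in C_c^\infty(\RR^d;\RR^d)$,
\[|\ip f{\phi\cdot\nabla W}|\lesssim H^{1/2}\bigl(\norm\phi+\norm{\nabla\phi}\bigr)\bigl(\norm f_++\norm{\A f}_-\bigr).\]
\end{lemma}

\begin{proof}
Let $r=(1+|\nabla V|)^{-1}$, so that $\log r$ is $1$-Lipschitz. Integration by parts gives
\[\int|\phi|^2|\nabla V|^2e^{-V}=\int\bigl(\nabla|\phi|^2\cdot\nabla V+|\phi|^2\Delta V\bigr)e^{-V}.\]
By Young's inequality and $|W|\le1$, this implies
\begin{equation}\label{eq:weight}
\norm{\phi/r}\lesssim\norm\phi+\norm{\nabla\phi}.
\end{equation}

\emph{Step 1: one ball.} Let $B=B(x_0,t)$ with $t\le\min\{1,e^3r(x_0)\}$. Suppose that $\phi$ is supported in $B$ and $|\phi|+t|\nabla\phi|\le1$. We claim that
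\begin{equation}\label{eq:atom}
|\ip f{\phi\cdot\nabla W}|\lesssim(Ht^\alpha)^{1/2}\,t^{-1}\mu_U(B)^{1/2}\bigl(\norm f_{+,B}+t\norm{\A f}_{-,B}\bigr).
\end{equation}
Rescale $B$ to the unit ball and add constants to $V$ and $W$. On the ball of radius $2$ we then have $|\nabla V|\lesssim1$, $U\ge1$, $\norm U_{C^\alpha}\lesssim1$, and $\norm W_{C^\alpha}\lesssim H':=Ht^\alpha$. Put $h=U+|v|^2/2$, so that $\A h=0$. We must show that
\[I(f):=\iint f\,\phi\cdot\nabla W\,e^{-h}\ud x\ud v=O(\sqrt{H'})\]
when $\norm f_++\norm{\A f}_-\le1$, the norms now being taken for $e^{-h}\ud x\ud v$ on $\{|x|<1\}$.

Choose $\zeta\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\zeta(\cdot-j)=1$. For $j\ge1$ let $f_j=f\phi\,e^{-h}\zeta(h-j)$, so that
\[\A f_j=\bigl(\phi\,\A f+f\,(v\cdot\nabla)\phi\bigr)e^{-h}\zeta(h-j).\]
Cut off $U$ and $W$ between radii $1$ and $2$, and regard them as functions on $\TT$. The substitution $v=\lambda v'$ divides the potential by $\lambda^2$. If $\lambda$ is a large multiple of $\sqrt j$, Lemma \ref{lem:avg} therefore applies to the components of $f_j$, at a cost polynomial in $j$. Also $\norm{\nabla W}_{H^{-\sigma_0}}\lesssim H'$, because $1-\sigma_0<\alpha$.

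For ULD, the norms of $f_j$ in (b) are at most $e^{-j/2}$ times a polynomial in $j$. Summing over $j$ gives $|I(f)|\lesssim H'$.

For RHMC, let $N\ge1$, let $f'=\max\{-Nh,\min\{f,Nh\}\}$, and let $f''=f-f'$. Since $\A h=0$, both $|\A f'|$ and $|\A f''|$ are at most $|\A f|$ almost everywhere. Applying (a) to the pieces $f_j'$ gives $|I(f')|\lesssim NH'$. The function $f''$ vanishes outside $E=\{|f|>Nh\}$, and $\iint_Eh^2e^{-h}\le N^{-2}$. The identity
\[\phi\cdot\nabla W=v\cdot(\nabla\phi)v-\phi\cdot\nabla V-\A(v\cdot\phi)\]
and the antisymmetry of $\A$ give
\[|I(f'')|\lesssim\iint_E(|f|+|\A f|)\,h\,e^{-h}\lesssim N^{-1}.\]
Taking $N=H'^{-1/2}$ proves \eqref{eq:atom}.

\emph{Step 2: summation.} Take a maximal family of disjoint balls $B(x_i,r_i/20)$, where $r_i=r(x_i)$, and put $B_i=B(x_i,r_i)$. Since $\log r$ is Lipschitz, the balls $\frac12B_i$ cover $\RR^d$ and the balls $10B_i$ have bounded overlap. The density of $\mu_U$ varies by a bounded factor on each $10B_i$. Let $(\chi_i)$ be a smooth partition of unity subordinate to $(B_i)$, with $|\nabla\chi_i|\lesssim1/r_i$.

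Fix $i$, and set $\psi=\chi_i\phi$ and $t_j=2^{-j}r_i$. Let $\vartheta_t$ be a standard mollifier supported in the ball of radius $t$. Write $\psi=\sum_{j\ge0}\psi_j$, with $\psi_0=\psi*\vartheta_{t_0}$ and $\psi_j=\psi*(\vartheta_{t_j}-\vartheta_{t_{j-1}})$. Cut $\psi_j$ by a partition of unity on a grid of balls $B$ of radius $t_j$. The Euclidean Poincar\'e inequality gives
\[|\psi_j|+t_j|\nabla\psi_j|\lesssim t_j\,\mu_U(B)^{-1/2}\norm{\nabla\psi}_{L^2(5B,\mu_U)}\quad\text{on }B.\]
For $j\ge1$ this uses that the kernel has mean zero, and for $j=0$ that $\psi$ is supported in $B_i$. Apply \eqref{eq:atom} to each piece and use Cauchy--Schwarz over the grid:
\[|\ip f{\psi\cdot\nabla W}|\lesssim H^{1/2}\sum_j2^{-j\alpha/2}\norm{\nabla\psi}\bigl(\norm f_{+,10B_i}+\norm{\A f}_{-,10B_i}\bigr).\]
Cauchy--Schwarz over $i$ and \eqref{eq:weight} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poinc} for RHMC and ULD]
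The inequality is invariant under dilations of $x$, under which $\sqrt m$, $\sqrt L$, $M$, $H^{1/\alpha}$, $R$ and $\A$ all scale in the same way. We may thus assume
\begin{equation}\label{eq:normal}
4(\sqrt m+\sqrt L+M)+C_1H^{1/\alpha}=1 .
\end{equation}
Define $\tau^{-1}=\sqrt m+\sqrt L+C_2H^{1/2}$. We choose first $C_2$ and then $C_1$ large, depending on $d$ and $\alpha$; in particular $\tau\ge1$. Multiply $H^{1/2}$ by the left side of \eqref{eq:normal} raised to the power $1-\alpha/2$. Young's inequality then gives $\tau^{-1}\le2(\sqrt m+R)$ for a suitable $C_{d,\alpha}$.

Replace $(V,W)$ by $(V+W*\vartheta_1,\,W-W*\vartheta_1)$. The first two derivatives of $W*\vartheta_1$ are $\lesssim H$, so now
\begin{equation}\label{eq:split}
|\nabla^2V|_{\rm op}\le1+|\nabla V|,\qquad\nabla^2V\ge-\tau^{-2}\id,\qquad\norm W_{C^\alpha}\le3H\le1 .
\end{equation}

We use a resolvent test function, as in \cite{DMS}, built from $V$ alone. The operator $\mathcal N=-\Delta+\nabla V\cdot\nabla$ is nonnegative and essentially self-adjoint on $C_c^\infty\subset L^2(e^{-V})$. Hence we can write
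\[f=u+p+e,\qquad u\in C_c^\infty(\RR^d),\qquad p=\tau^2\mathcal Nu,\]
with $\norm{e-f^\perp}_+$ as small as we like. Put $K^2=\norm p^2+\tau^2\norm{\nabla u}^2$. Bochner's formula for $e^{-V}$ and \eqref{eq:split} give $\tau^2\norm{\nabla^2u}\le CK$, with the Hilbert--Schmidt norm on matrices.

Let $g=\A u=v\cdot\nabla u$. Then $\A g=\J-\nabla u\cdot\nabla W$, where \(\J=v\cdot(\nabla^2u)v-\nabla V\cdot\nabla u\). We have $\Pi_v\J=-p/\tau^2$ and $\norm{\J^\perp}^2=2\norm{\nabla^2u}^2$, so $\tau^2\norm\J\le CK$. By antisymmetry,
\[\ip{\A f}g=\norm{\nabla u}^2-\ip{f-u}{\A g}=\frac{K^2}{\tau^2}-\ip e\J+\ip{f-u}{\nabla u\cdot\nabla W}.\]
Now $\norm{f-u}_+\le K+\norm e_+$ and $\norm{\A(f-u)}_-\le\norm{\A f}_-+K$. Also $\norm{\nabla u}+\norm{\nabla^2u}\le CK/\tau$ and $\tau H^{1/2}\le1/C_2$. For large $C_2$, Lemma \ref{lem:force} gives
\[|\ip{f-u}{\nabla u\cdot\nabla W}|\le\frac K{2\tau^2}\bigl(K+\norm e_++\norm{\A f}_-\bigr).\]
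Since $\norm g_+\le\sqrt2K/\tau$, it follows that $K\le C(\norm e_++\tau\norm{\A f}_-)$. Finally, Assumption \ref{as:P} and $\tau\sqrt m\le1$ give
\begin{equation}\label{eq:last}
\norm{f-(f)}\le\norm e+\norm p+\frac{\norm{\nabla u}}{\sqrt m}\le\norm e+\frac{2K}{\tau\sqrt m}.
\end{equation}
This yields \eqref{eq:poinc}. ZZ and BPS are treated in Section \ref{sec:zz}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
For all four processes $\A$ is dissipative, $-\ip f{\opS f}\ge\frac12\norm{f^\perp}_+^2$, and $\norm{\opS f}_-\le\norm{f^\perp}_+$. Hence
\[\gamma\norm{f^\perp}_+^2\le2\norm{f-(f)}\norm{\opL f},\qquad\norm{\A f}_-\le\norm{\opL f}+\gamma\norm{f^\perp}_+ .\]
Inserting these bounds in \eqref{eq:poinc} gives
\[\norm{\opL f}\ge\nu_0\norm{f-(f)},\qquad\nu_0=\frac{c\,m\gamma}{(\sqrt m+R+\gamma)^2}.\]
This extends to all complex $f$ in the domain of $\opL$.

To control the whole imaginary axis we use velocity reversal, a symmetry exploited for spectral purposes in \cite{HHS}. Let $Jf(x,v)=f(x,-v)$; then $J\opL$ is symmetric. Suppose that $f\in L^2_0$, $\norm f=1$, $\omega\in\RR$, and $\delta:=\norm{(\opL-i\omega)f}\le\gamma/4$. Then $\gamma\norm{f^\perp}^2\le-\operatorname{Re}\ip f{\opL f}\le\delta$, so
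\[\ip{Jf}f\ge1-2\norm{f^\perp}^2\ge\tfrac12 .\]
The imaginary part of $\ip{Jf}{(\opL-i\omega)f}$ now gives $|\omega|\le2\delta$, and so $\nu_0\le\norm{\opL f}\le3\delta$. Thus the infimum $\Psi$ of $\norm{(\opL-i\omega)f}$, over real $\omega$ and unit vectors $f\in L^2_0$ in the domain, is at least $\min\{\gamma/4,\nu_0/3\}$. Wei's theorem \cite[Theorem 1.3]{Wei} states that a strongly continuous contraction semigroup on a Hilbert space satisfies $\norm{e^{t\opL}}\le e^{\pi/2-t\Psi}$. This proves \eqref{eq:rate}.
\end{proof}

We next make a reduction for Theorem \ref{thm:slow}. Fix a nonzero $g\in C_c^\infty(\RR)$, regarded as a function of $x_2$, and set
\begin{equation}\label{eq:f}
\psi=v_2\,g'(x_2),\qquad f=\int_0^TP_tg\ud t .
\end{equation}
Since $\opL f=P_Tg-g$ and $\opL^*g=-\psi$, we have $\ip{g-P_Tg}g=\ip f\psi$. The variance of $g$ is bounded below uniformly over $\norm W_\infty\le1$. \emph{It therefore suffices to make $|\ip f\psi|$ arbitrarily small, uniformly in $\gamma$.}

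For RHMC and ULD we may restrict $\gamma$ to a compact interval $[1/\Gamma,\Gamma]$ that does not depend on the small perturbation $W$. For large $\gamma$, the energy estimate $2\gamma\int_0^T\norm{(P_tg)^\perp}^2\ud t\le\norm g^2$ gives $|\ip f\psi|=O(\sqrt{T/\gamma})$. For small $\gamma$, use instead the observable $g_0=\zeta(U+|v|^2/2)$, with $\zeta\in C_c^\infty$ chosen so that $g_0$ is nonconstant when $W=0$. Its variance stays bounded below for small $\norm W_\infty$, and $\A g_0=0$ gives $\norm{P_Tg_0-g_0}=O(\gamma T)$.

\subsection{Randomized Hamiltonian Monte Carlo}\label{sec:rhmc}
Let $\Phi_t$ be the Hamiltonian flow and $X_t$ its position component. On $\TT$, for $\ell\in\{1,\frac12,\frac14,\dots\}$, let $\mathsf P_\ell$ be the projection on the frequencies $\frac12\le\ell|\xi|\le2$. We use a smooth Littlewood--Paley decomposition $U=\text{const}+\sum_\ell U_\ell$, for which $\mathsf P_\ell U_\ell=U_\ell$ and $\norm{\nabla U_\ell}_\infty\lesssim\ell^{\alpha-1}\norm U_{C^\alpha}$.

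\begin{proof}[Proof of Lemma \ref{lem:avg}(a)]
Take $c_0=1$, and assume without loss of generality that $\alpha<1$. By Fej\'er approximation we may also assume that $U$ is a trigonometric polynomial. Since $\alpha>3/4$, there is $\beta\in(0,\frac12)$ with
\[1-\alpha<\sigma:=\frac{\alpha\beta}{2-\beta}<\beta .\]
Put $w(\ell,s)=(\ell/s)^\beta+\ell^\sigma$. The set $\Omega=\{U+|v|^2/2\le2\}$ is invariant, and it lies between $\{|v|\le1\}$ and $\{|v|\le3\}$. Let $\mathcal F_s$ be the set of real functions with
\[|f|\le1_\Omega,\qquad\norm{f\circ\Phi_t-f}_{L^1}\le|t|/s\quad\text{for all }t.\]
Fix any $\ell_0$ such that $U_\ell=0$ for $\ell<\ell_0$. Let $B$ be the least constant such that
\[\Bigl\lVert\mathsf P_\ell\int f\ud v\Bigr\rVert_{L^2}\le B\,w(\ell,s)\qquad(\ell\ge\ell_0,\ s>0,\ f\in\mathcal F_s).\]
It is finite because $w\ge\ell_0^\sigma$. We will show that $B^2\lesssim1+B$. Then $B\lesssim1$, and taking $s=1$ and $\ell_0\to0$ proves the lemma for any $\sigma_0\in(1-\alpha,\sigma)$.

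\emph{Step 1: one trajectory.} If $F=\mathsf P_\ell F$ is real and $\ell\ge\ell_0$, then
\begin{equation}\label{eq:max}
\int_\Omega\sup_{0\le t\le s}\Bigl|\int_0^tF(X_{t'}(z))\ud t'\Bigr|\ud z\lesssim B\,s\,w(\ell,s)\norm F_\infty .
\end{equation}
Indeed, let $\tau(z)$ be the first time at which the supremum is attained. Let $G(t,z)=\pm1_{[0,\tau(z)]}(t)1_\Omega(z)$, with the sign of the integral at that time, and put $f(z)=s^{-1}\int G(t,\Phi_{-t}z)\ud t$. The left side of \eqref{eq:max} equals $s\int fF\ud z$. Moreover $|f|\le1_\Omega$ and $\norm{f\circ\Phi_t-f}_{L^1}\le2|\Omega||t|/s$. So a fixed multiple of $f$ lies in $\mathcal F_s$, and \eqref{eq:max} follows.

\emph{Step 2: two trajectories.} Fix $N\ge1$ with $16N^{-1}(6N)^{2\beta}\le\frac12$. Let $\ell\ge\ell_0$, $0<\theta\le1$ and $S=N\ell/\theta$. For $(y,u)\in\RR^{2d}$, consider pairs $z$ and $z'=z+(y,u)$ that both lie in $\Omega$. Let $Y_t=X_t(z')-X_t(z)$, lifted to $\RR^d$ so that $Y_0=y$. Define
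\[D=\min\Bigl\{1,\ \theta^{-1}\sup_{0\le t\le S}|\dot Y_t-u|\Bigr\},\qquad\lambda=1+\frac{|y|}\ell+\frac{|u|}\theta .\]
We claim that
\begin{equation}\label{eq:pair}
\int D\ud z\lesssim\lambda^{d+1}\delta,\qquad\delta:=B\,\ell^\alpha\theta^{-2}(\theta^\beta+\ell^\sigma).
\end{equation}
It suffices to consider times $t\le S$ up to the first one at which $|\dot Y_t-u|=\theta$. For these, $|y|+\int_0^t|\dot Y|\le2N\lambda\ell$. We have
\[\dot Y_t-u=-\sum_{\ell'}\int_0^t\bigl[\nabla U_{\ell'}(X_{t'}+Y_{t'})-\nabla U_{\ell'}(X_{t'})\bigr]\ud t' .\]
For $\ell'\le\ell$, apply \eqref{eq:max} to the two trajectories separately. For $\ell'>\ell$, write $\nabla U_{\ell'}=k*\nabla U_{\ell'}$, where $k$ is the $L^1$-normalized dilate by $\ell'$ of a fixed Schwartz function on $\RR^d$. Put $I_t(p)=\int_0^t\nabla U_{\ell'}(X_{t'}-p)\ud t'$. After an integration by parts in time, the $\ell'$-th integral equals
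\[\int\bigl[k(p+Y_t)-k(p)\bigr]I_t(p)\ud p-\int_0^t\!\!\int\bigl(\dot Y_{t'}\cdot\nabla k(p+Y_{t'})\bigr)I_{t'}(p)\ud p\ud t' .\]
Its size is at most $\int k^\sharp(p)\sup_{t\le S}|I_t(p)|\ud p$, where
\[k^\sharp(p)=4N\lambda\ell\sup_{|q|\le2N\lambda\ell}|\nabla k(p+q)|,\qquad\int k^\sharp\lesssim\lambda^{d+1}\ell/\ell' .\]
The kernel $k^\sharp$ does not depend on $z$, so \eqref{eq:max} applies for each $p$. Altogether,
\[\int D\ud z\lesssim\lambda^{d+1}\frac{BS}\theta\sum_{\ell'}\min\Bigl\{1,\frac\ell{\ell'}\Bigr\}\ell'^{\,\alpha-1}w(\ell',S)\lesssim\lambda^{d+1}\frac{BS}\theta\,\ell^{\alpha-1}w(\ell,S).\]
The last step uses that $\alpha-1+\sigma$ and $\alpha-1+\beta$ lie in $(0,1)$. This proves \eqref{eq:pair}. By velocity reversal, the same bound holds backwards in time.

\emph{Step 3: approximate invariance under shear.} Fix smooth even cutoffs $a,\chi$ with values in $[0,1]$. Let $a=1$ on $\{\frac12\le|\xi|\le2\}$, with support in $\{\frac14\le|\xi|\le4\}$. Let $\chi=1$ on $\{|\eta|\le1\}$, with support in $\{|\eta|\le2\}$. Let $K$ be the convolution kernel on $\RR^{2d}$ with multiplier $a(\ell\xi)\chi(\theta\eta)$. For $f\in\mathcal F_s$ define
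\begin{align*}
G_t(\theta)&=\sum_\xi\int|\hat f(\xi,\eta)|^2a(\ell\xi)\chi\bigl(\theta(\eta-t\xi)\bigr)\ud\eta\\
&=\iiint f(z)f(z')K(y+tu,u)\ud y\ud u\ud z .
\end{align*}
We claim that
\begin{equation}\label{eq:shear}
|G_t(\theta)-G_0(\theta)|\lesssim S/s+\delta\qquad(0\le t\le S).
\end{equation}
The flow of pairs preserves Lebesgue measure, so
\[G_0(\theta)=\iiint f(\Phi_tz)f(\Phi_tz')K(Y_t,\dot Y_t)\ud y\ud u\ud z.\]
Replacing $f\circ\Phi_t$ by $f$ in both factors costs at most $2\norm K_{L^1}t/s\lesssim S/s$. It remains to integrate $|K(Y_t,\dot Y_t)-K(y+tu,u)|$ over pairs in $\Omega$.

Where the oscillation of $\dot Y$ on $[0,t]$ is less than $\theta$, we have $|\dot Y_t-u|\le\theta D$ and $|Y_t-y-tu|\le N\ell D$. There the integrand is $\lesssim D(\ell\theta)^{-d}\lambda^{-5d}$, and \eqref{eq:pair} gives a contribution $O(\delta)$. On the remaining pairs $D\ge\frac12$, so the term $|K(y+tu,u)|$ contributes $O(\delta)$ as well. For these pairs the backward version of $D$ at $(\Phi_tz,\Phi_tz')$ is also at least $\frac12$. Changing variables to $(\Phi_tz,\Phi_tz')$ bounds the term $|K(Y_t,\dot Y_t)|$ in the same way. This proves \eqref{eq:shear}.

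\emph{Step 4: iteration.} On the support of $a(\ell\xi)$,
\[\frac1S\int_0^S\chi\bigl(\theta(\eta-t\xi)\bigr)\ud t\le\frac{16}N\chi\Bigl(\frac{\theta\eta}{6N}\Bigr).\]
Let $\theta_*=\ell/s+\ell^{\alpha/(2-\beta)}$, so that $\theta_*^\beta\le w(\ell,s)$. If $\theta_*\le\theta\le1$, then $S/s\lesssim\theta_*/\theta$ and $\delta\lesssim B(\theta_*/\theta)^{2-\beta}$. Averaging \eqref{eq:shear} over $t$ gives
\[G_0(\theta)\le\frac{16}NG_0\Bigl(\frac\theta{6N}\Bigr)+O\bigl((1+B)(\theta_*/\theta)^{2\beta}\bigr).\]
For $\theta\le\theta_*$ we simply use $G_0\le|\Omega|$. By the choice of $N$, it follows that $G_0(\theta)\lesssim(1+B)(\theta_*/\theta)^{2\beta}$ for all $\theta\le1$.

Finally, $\int f\ud v=\int f\zeta\ud v$ for a fixed cutoff $\zeta(v)$, and $|\hat\zeta(\eta)|\lesssim\sum_{j\ge0}4^{-j}\chi(2^{-j}\eta)$. By Cauchy--Schwarz,
\[\Bigl\lVert\mathsf P_\ell\int f\ud v\Bigr\rVert_{L^2}^2\lesssim\sum_{j\ge0}4^{-j}G_0(2^{-j})\lesssim(1+B)\,w(\ell,s)^2 .\]
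Hence $B^2\lesssim1+B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow} for RHMC]
We first build a random potential in the plane, with coordinates $(x,y)=(x_1,x_2)$. It consists of thin layers, each of which captures a small fraction of the particles and changes their slope by a fixed amount.

Fix an integer $N>12$ with $N(\frac34-\alpha)>\frac92$. Let $Q\ge4$ and $s=Q^{-3}$. Let $\eps\to0$ through reciprocals of integers, and put
\[k=\eps^{-N},\quad b=\eps^{N-6},\quad\delta=\sqrt b/\eps,\quad a=b/\sqrt\delta\le b^{3/4},\quad r=s\eps^4,\quad n=\eps^{-3}.\]
The constants in $O(\cdot)$ may depend on the fixed parameters, but not on $\eps$.

\emph{Step 1: the potential.} Let $\omega\in[0,1)$ and $\varphi\in[0,2\pi)$ be independent and uniform. For integers $|j|\le2Q/\delta$ and $0\le x\le\eps r$, define
\[q_j(x)=(j+\omega)\delta+\eps bkx,\qquad\theta_j=k\Bigl(y-\int_0^xq_j\Bigr)+\varphi .\]
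Each $q_j$ increases by $s$ across the layer $0\le x\le\eps r$. Set
\[w=-b\,\chi(x)\sum_j\varsigma_j\,(1+q_j^2)\cos\theta_j .\]
The cutoff $\chi$ is compactly supported in $(0,\eps r)$, equals $1$ except within $1/k$ of the ends, and has $\chi'=O(k)$. The $\varsigma_j=\pm1$ are consecutive Rudin--Shapiro signs \cite{Rud}: the sum of the first $J$ terms of $\sum\varsigma_je^{ijt}$ is at most $5\sqrt J$ in modulus, for all $J$ and $t$. By Abel summation,
\begin{equation}\label{eq:RS}
b\sum_j\varsigma_j\,F(q_j)\,e^{i\theta_j}=O(a\norm F_{C^1}).
\end{equation}
Place independent copies of this layer in the strips $ir\le x\le ir+\eps r$, $i\in\mathbb Z$, and call their sum $w$ again. Then $w=O(a)$ and $\nabla w=O(ak)$. Thus $\norm w_{C^\alpha}=O(b^{3/4}k^\alpha)\to0$ for every realization.

We consider trajectories of energy $u^2/2$, with $u$ in a compact subset of $(0,\infty)$, and with $v_1>0$. Those with $v_1<0$ are the same curves run backwards and are treated identically. The slope of a trajectory is $v_2/v_1$.

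\emph{Step 2: slopes stay bounded.} While the absolute value of the slope lies in $[3Q,4Q]$, the numbers $\dot\theta_j/k=v_2-q_jv_1$ stay away from zero. By \eqref{eq:RS}, the quantity
\[I=b\,\chi\sum_j\varsigma_j\frac{1+q_j^2}{v_2-q_jv_1}\cos\theta_j\]
then satisfies $I=O(a)$ and $\dot v_2-\dot I=O(a|\chi'|+a^2k)$. In this range of slopes, one layer therefore changes $v_2$ by $O(a+a^2k\eps r)=O(\sqrt b)$. The speed is $u+O(a)$, and $n\sqrt b\to0$. So a trajectory with initial slope in $[-Q,Q]$ crosses $n$ layers with $v_1>0$ and with slope in $[-4Q,4Q]$.

\emph{Step 3: capture.} With $x$ as time and $p=v_2$, the motion has Hamiltonian $\mathcal H=-(u^2-p^2-2w)^{1/2}$. Outside the layers, slope $q$ corresponds to momentum $p(q)=uq/\sqrt{1+q^2}$; we write $q(p)$ for the inverse function. Fix $j$ with $|q_j(0)|\le Q$, and introduce
\[q=q_j(x),\qquad\theta=\theta_j+\tfrac\pi2(1-\varsigma_j),\qquad P=\frac{p-p(q)}{\sqrt b},\qquad E_0=\tfrac12P^2-\cos\theta,\]
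with $\theta$ reduced to $(-\pi,\pi]$. We claim that a trajectory entering the layer in $\mathcal D=\{E_0\le0\}$ leaves it in $\{E_0\le o(1)\}$, uniformly in $j$ and $\omega$.

The two end strips of width $1/k$ change $(\theta,P)$ by $O(b^{1/4})$, so we may take $\chi=1$. In the time $t=k\delta x$, the other phases equal $\theta-it$ with $i\in\mathbb Z\setminus\{0\}$, up to multiples of $\pi$. Thus $w$ is a function of $(\theta,q,t)$ that is $2\pi$-periodic in $t$. We have $\ud q/\!\ud t=\eps^2\sqrt b$, and the crossing lasts for a time at most $k$. The variables $(\theta,P)$ have Hamiltonian $\eps[b^{-1}(\mathcal H-qp)+\eps p'(q)\theta]$. By Taylor expansion, up to a function of $q$ alone, this is
\[\eps\bigl[A(q)E_0+Z(\theta,q,t)+O(\eps)\bigr],\qquad A(q)=(1+q^2)^{3/2}/u,\]
where
\[Z=u^{-1}\sqrt{1+q^2}\,\sum_{i\ne0}\pm\bigl(1+(q+i\delta)^2\bigr)\cos(\theta-it)\]
collects the other ripples. Indeed, the Taylor remainder is $O(\sqrt b+a/\sqrt b+a^2/b)=O(\eps)$ on $\{E_0\le\frac12\}$. By \eqref{eq:RS}, so is each of its derivatives in $(\theta,P,q)$.

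The periodic, mean-zero $t$-primitive $Z_1$ of $Z$ is $O(\log k)$, as is each of its derivatives in $(\theta,q)$. Replacing $P$ by $P+\eps\partial_\theta Z_1$ removes $Z$. With $\eps'=\eps\log k$, it leaves a periodic Hamiltonian $\eps[A(q)E_0+O(\eps')]$, again with bounds on all derivatives in $(\theta,P,q)$.

We now use classical one-frequency averaging \cite[Chapter 6]{AKN}, with $q$ as a parameter. If $\eps\mathcal R$ is the part of the Hamiltonian with zero mean in $t$, the canonical transformation generated by $\eps\int\mathcal R\ud t$ replaces it by terms smaller by a factor $O(\eps)$. After $N+1$ such steps the Hamiltonian is
\[\eps\bigl[A(q)E_0+\bar{\mathcal R}(\theta,P,q)\bigr]+O(\eps^{N+1}),\qquad\bar{\mathcal R}=O(\eps').\]
The total change of variables differs from the identity by $O(\eps')$. These bounds hold together with first derivatives in $(\theta,P,q)$. Let $E$ be the function $E_0+\bar{\mathcal R}/A$, pulled back to the original variables. Then $E=E_0+O(\eps')$ and $\partial_qE=O(\eps')$, and along trajectories
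\[\frac{\ud E}{\ud t}=O(\eps^{N+1})+O(\eps')\frac{\ud q}{\ud t}.\]
So $E_0$ changes by $O(k\eps^{N+1}+\eps')=o(1)$. In particular the trajectory stays in the region where the expansion is valid, and the claim follows.

The crossing map $\mathcal T$ is injective and preserves area. Therefore
\begin{equation}\label{eq:area}
|\mathcal T(\mathcal D)\,\triangle\,\mathcal D|=o(1).
\end{equation}

\emph{Step 4: slopes average to zero.} Fix $u$. The phases of the layers are independent and uniform, so the momenta $p_0,p_1,\dots$ in successive gaps form a Markov chain on $(-u,u)$, killed if the particle fails to cross. By area preservation, its kernel maps the uniform law to a measure dominated by that law. Redistributing the killed mass according to the deficit gives a Markov kernel $\mathcal K$ that preserves the uniform law. By Step 2, this does not affect the first $n$ steps when $|q(p_0)|\le Q$.

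Run $\mathcal K$ in stationarity. Let $G(p)=q(p)1_{|q(p)|\le Q}$ and $n'=\eps^{-2}$. Then
\[\EE\Bigl|\frac1{n'}\sum_{i<n'}G(p_i)\Bigr|^2\le\EE[G(p_0)h(p_0)],\qquad h=\frac2{n'^2}\sum_{i<n'}(n'-i)\mathcal K^iG .\]
We have $|h|\le2Q$ and $\norm{h-\mathcal Kh}_\infty=O(\eps^2)$. Hence $\EE|h(p_1)-h(p_0)|^2=O(\eps^2)$. The capture events for different $j$ are disjoint, since $\delta\gg\sqrt b$. Keeping only these events, and averaging over $\omega$ and $\varphi$, we find
\[\frac{\sqrt b}{4\pi u\delta}\int_{-Q}^Q\!\int_{\mathcal D}\bigl|h\bigl(p(q+s)+\sqrt b\,P'\bigr)-h\bigl(p(q)+\sqrt b\,P\bigr)\bigr|^2\ud\theta\ud P\ud q=O(\eps^2),\]
where $P'$ is the exit value of $P$. As $\sqrt b/\delta=\eps$, the integral tends to zero.

Let $h_\infty$ be any weak-$*$ limit point of $h$. Integrate the difference above against a continuous function of $q$, and use \eqref{eq:area} in the term containing $P'$. This gives $h_\infty(p(q+s))=h_\infty(p(q))$ for almost every $|q|<Q$. The function $q(1+q^2)^{-3/2}1_{|q|\le Q}$ has mean zero and variation at most $C$, so
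\[|\EE[Gh_\infty]|=\frac12\Bigl|\int_{-Q}^Qh_\infty(p(q))\frac{q\ud q}{(1+q^2)^{3/2}}\Bigr|\le CQs=CQ^{-2}.\]
Also $\EE|q(p_0)-G(p_0)|\le1/Q$. Splitting the sums of $G$ into blocks of length $n'=\eps n$, we conclude that
\begin{equation}\label{eq:erg}
\limsup_{\eps\to0}\ \EE\max_{j\le n}\Bigl|\frac1n\sum_{i<j}q(p_i)\Bigr|\le\frac CQ .
\end{equation}

\emph{Step 5: insertion in $V$.} Let $\varpi:\RR\to\RR$ be smooth, with $\varpi(t)-t$ of period $1$, and locally constant outside a small neighbourhood of $\mathbb Z$. Put $\varpi_\lambda(x)=(\lambda\varpi(x_i/\lambda))_{i\le d}$. Let $W_0$ be $V\circ\varpi_\lambda-V$ multiplied by a cutoff to a large ball. As $\lambda\to0$, we have $W_0=O(\lambda)$ and $\nabla W_0=O(1)$, so $\norm{W_0}_{C^\alpha}\to0$. We can thus fix a small $W_0$ such that $V+W_0$ is locally constant near a compact set $\mathcal O$ of $\mu_V$-measure as close to $1$ as we like. Let
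\[W=W_0+\chi_1(x)\,w(x_1,x_2),\]
where $\chi_1\in C_c^\infty$ equals $1$ near $\mathcal O$.

Fix a large $Q_0$, take $Q\ge Q_0^2$, and put $t_0=nr/(2Q_0)\to0$. Let $\mathcal G$ be the set where $x\in\mathcal O$, $x_1$ lies between the layers, $|v|\le Q_0$ and $|v_1|\ge1/Q_0$. From $\mathcal G$, the first two coordinates follow the planar dynamics up to time $t_0$ and cross at most $n$ layers. The displacement in $x_2$ is therefore at most
\[r\max_{j\le n}\Bigl|\sum_{i<j}q(p_i)\Bigr|+O(\eps nr+r).\]
On $\mathcal G$, the law of $(u,p_0)$ has a density bounded in terms of $Q_0$ alone.

Let $\bar\psi=(g\circ\Phi_{t_0}-g)/t_0=t_0^{-1}\int_0^{t_0}\psi\circ\Phi_t\ud t$. We have $\rho_\infty\le e^2\mu_V\otimes\kappa$ for all realizations. By \eqref{eq:erg} and Fatou's lemma in $u$, the expectation over $w$ of $\norm{1_{\mathcal G}\bar\psi}_{L^1(\rho_\infty)}$ is at most $C_{Q_0,g}/Q+o(1)$. The complement of $\mathcal G$ contributes at most $\norm\psi\rho_\infty(\mathcal G^c)^{1/2}$. Choose $\mathcal O$ and $Q_0$, then $Q$, then $\eps$. We obtain a realization for which $t_0$ and $\norm{\bar\psi}_{L^1(\rho_\infty)}$ are arbitrarily small.

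For $\gamma\le\Gamma$, the function $f$ in \eqref{eq:f} and $\A f=P_Tg-g-\gamma\opS f$ are bounded independently of $W$. Hence
\[|\ip f\psi|\le\norm f_\infty\norm{\bar\psi}_{L^1(\rho_\infty)}+t_0\norm{\A f}\norm\psi\]
is arbitrarily small, uniformly in $\gamma\le\Gamma$.
\end{proof}

\subsection{Underdamped Langevin dynamics}\label{sec:uld}
Both proofs use a classical Fourier estimate for free transport, in the spirit of \cite{DL,Bou}. Let $G=v\cdot\nabla_xF$, $0\le\beta<\frac12$ and $0<\delta\le1$. For each $\xi\ne0$,
\begin{equation}\label{eq:four}
\norm{\langle\eta\rangle^{-\beta}\hat F}_{L^2_\eta}\le C_\beta\Bigl(\delta^{1+\beta}\norm{\langle\eta\rangle\hat F}_{L^2_\eta}+\frac{\delta^{\beta-1}}{|\xi|}\norm{1_{|\eta|\le3/\delta}\hat G}_{L^2_\eta}\Bigr).
\end{equation}
This is clear on $\{|\eta|>1/\delta\}$. On a line $\eta=\eta_\perp+t\xi/|\xi|$, with $\eta_\perp\perp\xi$ and $|\eta_\perp|\le1/\delta$, we have $|\partial_t\hat F|=|\hat G|/|\xi|$. Hence
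\[\sup_{|t|\le1/\delta}|\hat F|^2\le C\delta\int_{1/\delta}^{2/\delta}|\hat F|^2\ud t+\frac C{\delta|\xi|^2}\int_{-2/\delta}^{2/\delta}|\hat G|^2\ud t .\]
Multiplying by $\int_{|t|\le1/\delta}|t|^{-2\beta}\ud t$ and integrating over $\eta_\perp$ gives \eqref{eq:four}.

\begin{proof}[Proof of Lemma \ref{lem:avg}(b)]
We may assume that $\alpha\le2/3$ and that the right side equals $1$. Since $\alpha>4/7$, there is $\beta\in(0,\frac12)$ with $\sigma:=\alpha(1+\beta)/2>1-\alpha$. Let
\[B=\sup_\ell\ell^{-\sigma}\norm{\mathsf P_\ell f}_{L^2_xH^{-\beta}_v},\]
which is finite because $f$ is Lipschitz. Fix $\ell$ and take $\delta=\ell^{\alpha/2}$, so that $\delta^{1+\beta}=\ell^\sigma$ and $\ell\le\delta^3$. We estimate
\[\mathsf P_\ell(v\cdot\nabla_xf)=\mathsf P_\ell\A f+\sum_{\ell'}\mathsf P_\ell(\nabla U_{\ell'}\cdot\nabla_vf)\]
in $L^2$, on the frequencies $|\eta|\le3/\delta$. The first term is $\lesssim\delta^{-1}$. The terms with $\ell'\ge\ell/4$ sum to $\lesssim c_0\ell^{\alpha-1}$. For $\ell'\le\ell/8$, only the frequencies $\frac14\le\ell'|\xi|\le4$ of $f$ contribute, so these terms sum to
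\[\lesssim\delta^{-1-\beta}\sum_{\ell'\le\ell/8}c_0\,\ell'^{\,\alpha-1}B\,\ell'^{\,\sigma}\lesssim c_0B\,\ell^{\alpha-1}.\]
Now \eqref{eq:four} gives
\[\norm{\mathsf P_\ell f}_{L^2_xH^{-\beta}_v}\lesssim\delta^{1+\beta}+\ell\delta^{\beta-1}\bigl(\delta^{-1}+c_0(1+B)\ell^{\alpha-1}\bigr)\lesssim(1+c_0B)\ell^\sigma .\]
For small $c_0$ this implies $B\lesssim1$. Since $f$ has bounded support in $v$, we get $\norm{\mathsf P_\ell\int f\ud v}_{L^2}\lesssim\ell^\sigma$. Any $\sigma_0\in(1-\alpha,\sigma)$ will do.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow} for ULD]
Fix $a\in(\alpha,\frac47)$ and $0<\iota<\min\{a/6,\,1-7a/4\}$. For $k\to\infty$ put
\[b=k^{-a},\qquad\eps=k^{-\iota},\qquad r=(\eps bk)^{-1}.\]
Then $rb^{-3/4}\to0$ and $rb^{7/6}k\to0$. Fix a large $Q$, and a smooth odd function $q$ of period $4Q$ with $q(s)=s$ on $[-Q,Q]$. Define
\[s=x_1/r,\qquad\theta=k\Bigl(x_2-r\int_0^sq\Bigr),\qquad w=-b\cos\theta .\]
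The function $w$ is periodic, with cell $[0,4Qr]\times[0,2\pi/k]$. Let $W$ be $w$ times a fixed cutoff equal to $1$ on $\{|x|\le Q\}$. Then $\norm W_{C^\alpha}=O(bk^\alpha)\to0$. In this proof the implied constants may depend on everything except $k$.

Take any $\gamma_k\in[1/\Gamma,\Gamma]$, and let $f_k$ be given by \eqref{eq:f}. Both $f_k$ and $\opL f_k$ are bounded, so $\norm{f_k}_+$ and $\norm{\A f_k}_-$ are bounded. Let $f_\infty$ be a weak-$*$ limit of $f_k$ along a subsequence. We will prove that
\begin{equation}\label{eq:even}
f_\infty\text{ is even in }v_2\text{ on }\{|x|<Q,\ |v_2|<Q|v_1|\}.
\end{equation}
Since $\psi$ is odd in $v_2$ and $|f_\infty|\le T\norm g_\infty$, this makes $\limsup_k|\ip{f_k}\psi|$ arbitrarily small for large $Q$, whatever the sequence $\gamma_k$. The theorem follows.

\emph{Step 1: reduction to the plane.} Let $h=(v_1^2+v_2^2)/2+w$. Take $\chi\in C_c^\infty(\RR)$, and a test function $\phi(x,v_3,\dots,v_d)$ supported in $\{|x|<Q\}$. Let $F_k$ be the integral of $\phi\,\chi(h)f_k$ over $(x_i,v_i)_{i\ge3}$. From now on $x,v\in\RR^2$, norms are taken for Lebesgue measure, and $\A_w=v\cdot\nabla_x-\nabla w\cdot\nabla_v$. We have $\A_wh=0$, and $\nabla V\cdot\nabla_vf_k$ is locally bounded in $L^2$. So the $F_k$ are supported in a fixed compact set, and
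\[\norm{F_k}_{L^2_xH^1_v}+\norm{\A_wF_k}_{L^2_xH^{-1}_v}=O(1).\]
The functions $\bar F_k=\int F_k\ud x$ are bounded in $H^1$. They therefore converge in $H^{3/4}$ to the function $\bar F$ obtained in the same way from $f_\infty$, with $w=0$.

\emph{Step 2: $F_k$ is nearly constant on cells.} The $L^2_xH^{-1}_v$ norm of $v\cdot\nabla_xF_k=\A_wF_k+\operatorname{div}_v(F_k\nabla w)$ is $O(bk)$. By \eqref{eq:four} with $\beta=0$ and $\delta=b^{1/3}$, the part of $F_k$ with $|\xi_2|\ge k/2$ has $L^2$ norm $O(b^{1/3})$.

The only $x_2$-frequencies of $\nabla w$ are $\pm k$. Hence the part of $v\cdot\nabla_xF_k$ with $|\xi_2|<k/2$ has $L^2_xH^{-1}_v$ norm $O(1+b^{4/3}k)=O(b^{4/3}k)$. Applying \eqref{eq:four} again, with $\delta=b^{1/18}$, shows that the part of $F_k$ with $|\xi|\ge b^{7/6}k$ tends to zero in $L^2$.

Let $\tilde F_k$ be the average of the $x$-translates of $F_k$ over one cell. The cell has diameter $O(r)$, and $rb^{7/6}k\to0$. So $F_k-\tilde F_k\to0$ in $L^2$, and by interpolation also in $L^2_xH^{3/4}_v$.

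\emph{Step 3: a test function on the trapped particles.} Where $|s|<Q$ modulo $4Q$, and with $\theta$ reduced to $(-\pi,\pi)$, put
\[P=\frac{v_2-qv_1}{\sqrt b},\qquad E=\tfrac12P^2+(1+q^2)(1-\cos\theta)+\eps v_1^2\theta .\]
Direct computation gives $\A_w\theta=k\sqrt b\,P$ and $\A_wP=-k\sqrt b\,\bigl((1+q^2)\sin\theta+\eps v_1^2\bigr)$. Consequently
\[\A_wE=\frac{2qv_1}r\bigl(1-\cos\theta+\theta\sin\theta\bigr).\]
Fix a nonnegative $\zeta_0\in C_c^\infty(-1,1)$ with $\zeta_0(0)>0$. Let $\zeta\in C_c^\infty((-Q,Q)\times(0,\infty))$, extended periodically in its first variable. Set
\[\Psi_k=\zeta(s,h)\,\zeta_0(E)\,1_{v_1>0},\qquad G_k=\frac r{\sqrt b}\A_w\Psi_k .\]
For large $k$ these functions are smooth and cell-periodic. They are supported where $|v|=O(1)$ and $|v_2-qv_1|=O(\sqrt b)$. Uniformly in $x$, we have $\norm{\Psi_k}_{H^1_v}=O(b^{-1/4})$ and $G_k=O(b^{-1/2})$. The embedding $H^{3/4}(\RR)\subset L^\infty$ in the variable $v_2$ then gives $\norm{G_k}_{H^{-3/4}_v}=O(1)$.

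Let $\bar G_k(v)$ be the cell average of $G_k$. By Step 2 and the antisymmetry of $\A_w$,
\begin{equation}\label{eq:orth}
\int\bar F_k\bar G_k\ud v=\iint\tilde F_kG_k=\iint F_kG_k+o(1)=O(rb^{-3/4})+o(1)\longrightarrow0 .
\end{equation}

We now identify the limit of $\bar G_k$. Let $\mathsf v(s,h)=\sqrt{2h}\,(1,s)/\sqrt{1+s^2}$. On the support of $\Psi_k$ we have $v=\mathsf v(s,h)+O(\sqrt b)$. For a smooth function $F(v)$, we may thus replace $F$ by $F\circ\mathsf v$ in the cell average of $\int FG_k\ud v$, with an error $o(1)$. Integrate by parts, using $\A_w(F\circ\mathsf v)=r^{-1}v_1\partial_s(F\circ\mathsf v)$. Then change variables by $\ud h\ud P=b^{-1/2}(v_1+qv_2)\ud v$. The result is
\[\int F\bar G_k\ud v\longrightarrow\iint(F\circ\mathsf v)\,\partial_s(\zeta\Theta)\ud s\ud h,\]
where $\Theta$ is the smooth positive function
\[\Theta(s)=\frac1{8\pi Q(1+s^2)}\int_{-\pi}^\pi\!\int_\RR\zeta_0\bigl(\tfrac12P^2+(1+s^2)(1-\cos\theta)\bigr)\ud P\ud\theta .\]
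Since $\bar G_k$ is bounded in $H^{-3/4}$, \eqref{eq:orth} implies $\iint(\bar F\circ\mathsf v)\,\partial_s(\zeta\Theta)=0$ for every $\zeta$. So $\bar F$ is radial in the sector $|v_2|<Qv_1$. The same argument applies with $v_1<0$. As $\phi$ and $\chi$ were arbitrary, this proves \eqref{eq:even}.
\end{proof}

\subsection{The zigzag process and bouncy particle sampler}\label{sec:zz}

\begin{proof}[Proof of Theorem \ref{thm:poinc} for ZZ and BPS]
Make the reductions \eqref{eq:normal} and \eqref{eq:split} with $\alpha=1$, so that $|\nabla W|\le1$. Define $u,p,e,K$ and $g=v\cdot\nabla u$ as before, but with $\tau=1$. Then
\[\A^*g=-v\cdot(\nabla^2u)v-2\sum_i(-v\cdot F_i)_+(v\cdot n_i)(n_i\cdot\nabla u),\]
and $\Pi_v\A^*g=-\Delta u+\nabla U\cdot\nabla u=p+\nabla W\cdot\nabla u$. Bochner's formula and \eqref{eq:weight} give $\norm{\A^*g}\le C_dK$. Therefore
\[\ip{\A f}g=K^2+\ip p{\nabla W\cdot\nabla u}+\ip e{\A^*g}\ge\tfrac12K^2-C_dK\norm e .\]
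So $K\le2\norm{\A f}+2C_d\norm e$. Together with \eqref{eq:last} and \eqref{eq:normal}, this gives \eqref{eq:poinc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow} for ZZ and BPS]
Let $\alpha<a<1$ and $W=k^{-a}\chi(x/k)\sin(kx_2)$, where $\chi\in C_c^\infty$ equals $1$ near the origin. Then $\norm W_{C^\alpha}\to0$ as $k\to\infty$. Let $(F,n,\B)$ denote $(F_2,n_2,\B_2)$ for ZZ and $(F_1,n_1,\B_1)$ for BPS. In $\rho_\infty$-probability, $|v\cdot F|\to\infty$ and $n\otimes n\to e_2\otimes e_2$.

For fixed $\Lambda$, the function
\[\psi_\Lambda=(v\cdot n)(n\cdot e_2)\,g'(x_2)\,1_{|v\cdot F|>\Lambda}\]
is odd under $\B$, and $\norm{\psi-\psi_\Lambda}\to0$. The energy identity \cite{ADNR,LW} gives
\[\int_0^T\!\!\int|v\cdot F|\,(P_tg-\B P_tg)^2\ud\rho_\infty\ud t\le2\norm g^2 .\]
Since $\ip{P_tg}{\psi_\Lambda}=\frac12\ip{P_tg-\B P_tg}{\psi_\Lambda}$, we obtain for every $\gamma$ that
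\[|\ip f\psi|\le T\norm g\norm{\psi-\psi_\Lambda}+\sqrt{T/\Lambda}\,\norm g\norm{\psi_\Lambda}.\]
Taking $\Lambda$ large and then $k$ large completes the proof.
\end{proof}

\end{document}
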